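\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,bottom=4.3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On the number of samples needed for quasi-optimal\\approximation of $L^q$-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A function with values in a Hilbert space has $2k$ point samples whose span approximates it as well as the best $k$-dimensional subspace, up to a constant factor. We show that for functions with values in $L^q$, $q \neq 2$, no polynomial or quasi-polynomial number of samples guarantees a constant factor, however the samples are chosen. For all large $k$ there is a function for which any $\exp(k^{c/\log\log k})$ samples lose a factor $\log k$, where $c>0$ depends only on $q$. Polynomially many samples can lose a power of $k$. These bounds hold for uniform and for average errors, and in particular for column subset selection in the entrywise $\ell_q$ norm. The same construction shows that the uniformity function of the uniform approximation property of $L^q$, $1<q<\infty$, $q \neq 2$, is at least $\exp(k^{c/\log\log k})$ for large $k$. Bourgain (\textit{Israel J. Math.}, 79:193--206, 1992) proved that this function is superpolynomial and at most exponential.
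\end{abstract}

\section{Introduction}

Let $\Omega$ be a finite measure space, let $X$ be a real Banach space, and let $1 \le p \le \infty$. For $f \in L^p(\Omega;X)$, the best error attainable with a subspace of dimension $k$ is the (average) Kolmogorov width
\[
 d_k^{(p)}(f) = \inf \big\{ \| \dist(f(\cdot),\mathcal U) \|_{L^p(\Omega)} \colon \text{$\mathcal U \subseteq X$ is a subspace, $\dim \mathcal U \le k$} \big\}.
\]
Reduced basis methods and column subset selection work with subspaces spanned by values of $f$. For a fixed representative of $f$, the best error attainable with $m$ such samples is
\[
 \bar d_m^{(p)}(f) = \inf_{y_1,\dots,y_m \in \Omega} \big\| \dist\big(f(\cdot),\Span\{f(y_1),\dots,f(y_m)\}\big) \big\|_{L^p(\Omega)}.
\]
This number is a lower bound for the error of every selection rule, including greedy and randomized ones.

When $X$ is a Hilbert space, little is lost by using samples. Binev et al.~\cite{Binev2011} proved $\bar d_k^{(\infty)} \le (k+1)\, d_k^{(\infty)}$. Kressner, Ni and Uschmajew~\cite{Kressner2025} obtained $\bar d_k^{(2)} \le \sqrt{k+1}\, d_k^{(2)}$ by extending the volume sampling argument of Deshpande et al.~\cite{Deshpande2006} to Bochner spaces. Mild oversampling removes the dependence on $k$. With $m \ge k$ samples the prefactor becomes $\sqrt{(m+1)/(m+1-k)}$ for matrices in the Frobenius norm~\cite{Guruswami2012}, and $(m+1)/(m+1-k)$ for $p=\infty$ by a recent result of Neumayer and Ullrich~\cite{Neumayer2026b}. After a rescaling, recalled in Section~\ref{sec:further}, the latter gives
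\begin{equation}\label{eq:hilbert}
 \bar d_{2k}^{(p)}(f) \le 2\, d_k^{(p)}(f), \qquad 1 \le p \le \infty.
\end{equation}

In a general Banach space and for $p=\infty$, the prefactor is $k+1$ for $k$ samples~\cite{Wojtaszczyk2015} and of order $\sqrt k$ for $O(k)$ samples~\cite[Theorem~2.6]{Neumayer2026a}. One then wants to know how many samples restore a \emph{constant} prefactor, especially in the spaces $L^q$ with $1<q<\infty$. For $2<q<\infty$, the unit vectors of $\ell_q^N$ lie within $O(N^{1/q}k^{-1/2})$ of a $k$-dimensional subspace~\cite{Gluskin1983}, so the number must be at least of order $k^{q/2}$. A polynomial answer looks plausible, because $k$-dimensional subspaces of $L^q$ embed with constant distortion into $\ell_q^n$ with $n$ polynomial in $k$~\cite{Bourgain1989}.

\paragraph*{Main result}
We show that the answer is far from polynomial for every $q \neq 2$. Throughout, logarithms are natural and
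\begin{equation}\label{eq:tc}
 t = \Big\lceil \big| \tfrac12 - \tfrac1q \big|^{-1} \Big\rceil \ge 2, \qquad c = \frac{1}{16t^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $1 \le q \le \infty$, $q \neq 2$. Let $k > e^{40}$ be an integer and let $\log k \le \lambda \le k^c$. Then there exist a finite set $\Omega$, equipped with the uniform probability measure, an integer $n$, and a function $f : \Omega \to \ell_q^n$ such that
\[
 \bar d_m^{(p)}(f) > \lambda \cdot d_k^{(p)}(f) \qquad \text{for all $1 \le p \le \infty$ and all $m \le \lambda^{k^{c/\log \lambda}}$}.
\]
\end{theorem}

Two choices of $\lambda$ are of particular interest, and both are admissible for large $k$. With $\lambda = \log k$ we see that a constant prefactor requires more than
\begin{equation}\label{eq:count}
 \exp\big( k^{c/\log\log k} \big)
\end{equation}
samples. This eventually exceeds $\exp((\log k)^A)$ for every $A$. Next, given $A \ge 1$, take $\lambda = k^{c/u}$ with $u = 2\log(A/c)$. The bound on $m$ becomes $k^{ce^u/u} \ge k^{ce^{u/2}} = k^A$. Hence the worst-case prefactor for $k^A$ samples is at least
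\begin{equation}\label{eq:power}
 k^{c/(2\log(A/c))}.
\end{equation}

The obstruction is present in every infinite-dimensional Banach space that fails type $2-\eta$ or cotype $2+\eta$ for some $\eta>0$; see Corollary~\ref{cor:banach}. In the other direction, a standard covering argument shows that $5^k$ samples give the prefactor $3$ in any Banach space; see Proposition~\ref{prop:upper}. We do not close the gap between~\eqref{eq:count} and $5^k$.

\paragraph*{Finite-dimensional setting}
For $p=q$, Theorem~\ref{thm:main} concerns the selection of columns from a matrix with $N = |\Omega|$ columns, with the error measured in the entrywise $\ell_q$ norm. Here $k$ columns, up to factors logarithmic in $k$ and $N$, achieve the prefactor $k^{|1/2-1/q|}$, up to factors logarithmic in $k$~\cite{Mahankali2021,Woodruff2023}. The available lower bounds are collected in~\cite[Table~1]{Woodruff2023}. They cover arbitrary polynomial numbers of columns only at the endpoints $q=1$~\cite{Song2017} and $q=\infty$~\cite{Woodruff2023}. For $1<q<2$ they cover $k(\log k)^{O(1)}$ columns~\cite{Mahankali2021}. In those ranges they give larger exponents than~\eqref{eq:power}. To our knowledge, it was open for every $1<q<\infty$, $q \neq 2$, whether polynomially many columns give a constant prefactor.

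Our examples have a simple geometric description. For fixed $q \neq 2$ and $0<\varepsilon<1$, and all large $N$, we find $N$ vectors in $\ell_q$, each at distance at least $1/2$ from the span of \emph{all} the others, which lie within $\varepsilon$ of a subspace of dimension
\begin{equation}\label{eq:dimension}
 k \le (\log N)^{C \log\log\log N}, \qquad C = C(q).
\end{equation}
In a Hilbert space, such a configuration with $\varepsilon<1/2$ forces $k \ge (1-2\varepsilon)N$, by~\cite{Neumayer2026b} with $m=N-1$.

\paragraph*{Uniform approximation property}
Let $u_q(k,\lambda)$ be the least $m$ such that every subspace of $L^q[0,1]$ of dimension at most $k$ is fixed pointwise by an operator on $L^q[0,1]$ of norm at most $\lambda$ and rank at most $m$. Pe{\l}czy\'nski and Rosenthal~\cite{Pelczynski1975} proved that this number is finite for $\lambda>1$. For $1<q<\infty$, $q\neq2$, Bourgain~\cite{Bourgain1992} showed that it admits an exponential bound in $k$ but no polynomial one, and he left its precise growth open. His examples are translation invariant spaces on the Cantor group. So are ours, and they give the following bound.

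\begin{theorem}\label{thm:uap}
Let $1<q<\infty$, $q \neq 2$, and let $k,\lambda$ be as in Theorem~\ref{thm:main}. Then
\[
 u_q(k,\lambda) > \lambda^{k^{c/\log\lambda}}.
\]
In particular, $u_q(k,\lambda_0) > \exp(k^{c/\log\log k})$ for every fixed $\lambda_0>1$ and all sufficiently large $k$.
\end{theorem}

\paragraph*{Method and notation}
Both theorems come from approximating a very large identity matrix by a matrix of small rank, in a factorization norm going back to Herz~\cite{Herz1971}. The identity matrix records whether two long words over a finite field are equal. We replace this test by equality of random linear fingerprints, as in Freivalds' algorithm~\cite{Freivalds1979}. The key point is Lemma~\ref{lem:step}. For $q \neq 2$, words can be shortened by a fixed proportion in such a way that neither the error nor the number of fingerprint maps depends on their length. Iteration then gives the result. Adding up small differences between successive averages is a familiar device in the study of approximation properties; see~\cite{Enflo1973,Lafforgue2011}.

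We write $q'$ for the exponent conjugate to $q$, with $1/\infty = 0$, and $\langle \cdot,\cdot \rangle$ for the standard pairing on $\R^n$. The letter $Q \ge 2$ denotes a power of two, and $\F$ is the field with $Q$ elements. On any vector space over $\F$, the function $\delta$ equals $1$ at the origin and $0$ elsewhere. Expectations are taken with respect to uniform distributions.

\section{Factorization norm}

Let $G$ be a finite-dimensional vector space over $\F$. For $g : G \to \R$ we set
\[
 \|g\|_{(q)} = \inf \Big\{ \max_{x \in G} \|a_x\|_{q'} \cdot \max_{y \in G} \|b_y\|_q \Big\},
\]
where the infimum is over all $n$ and all families $a_x,b_y \in \R^n$ satisfying
\begin{equation}\label{eq:factor}
 g(x-y) = \langle a_x,b_y \rangle \qquad \text{for all $x,y \in G$.}
\end{equation}
Since $\F$ has characteristic two, $x-y=y-x$, and the additive characters of $G$ take values in $\{-1,1\}$. The following properties are standard.

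\begin{lemma}\label{lem:norm}
Let $1 \le q \le \infty$ and $g : G \to \R$.
\begin{itemize}
\item[\upshape (i)] It holds that $\|g\|_{(q)} \le \|g\|_{\ell_q(G)}$. In particular, $\|\delta\|_{(q)} \le 1$.
\item[\upshape (ii)] The map $\|\cdot\|_{(q)}$ is a norm, and it coincides with $\|\cdot\|_{(q')}$.
\item[\upshape (iii)] If $h : G' \to G$ is a linear map between finite-dimensional spaces over $\F$, then $\|g \circ h\|_{(q)} \le \|g\|_{(q)}$.
\item[\upshape (iv)] Every additive character $\psi$ of $G$ satisfies $\|\psi\|_{(q)} \le 1$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad~(i). Let $a_x$ be the unit vector of $\R^G$ at $x$, and let $b_y = (g(z-y))_{z \in G}$.

Ad~(ii). Homogeneity is clear, and H\"older's inequality gives $\|g\|_{(q)} \ge \max|g|$. Suppose $\|g\|_{(q)} < \alpha$ and $\|\tilde g\|_{(q)} < \tilde\alpha$. After rescaling, $g$ has a factorization~\eqref{eq:factor} with $\|a_x\|_{q'} \le \alpha^{1/q'}$ and $\|b_y\|_q \le \alpha^{1/q}$, and likewise for $\tilde g$. The concatenated vectors $(a_x,\tilde a_x)$ and $(b_y,\tilde b_y)$ factorize $g+\tilde g$. Their norms are at most $(\alpha+\tilde\alpha)^{1/q'}$ and $(\alpha+\tilde\alpha)^{1/q}$, which proves the triangle inequality. Finally, $g(x-y) = g(y-x) = \langle b_x,a_y \rangle$, so the two families can be interchanged.

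Ad~(iii). Use the vectors $a_{h(x)}$ and $b_{h(y)}$.

Ad~(iv). Use $\psi(x-y) = \psi(x)\psi(y)$.
\end{proof}

\section{Restriction to a random hyperplane}

From now on $q \neq 2$, and $t$ is given by~\eqref{eq:tc}. The number of linear hyperplanes $H \subset \F^t$ is
\[
 s = \frac{Q^t-1}{Q-1}, \qquad Q^{t-1} \le s \le Q^t.
\]
For each of them we fix a matrix $B_H \in \F^{t \times (t-1)}$ whose columns form a basis of $H$. The next lemma compares the condition $Y=0$ with the condition that $Y$ vanishes on a random hyperplane. It is essential that the bound does not depend on the number of rows of $Y$.

\begin{lemma}\label{lem:step}
For $r \ge 1$ define $\Delta_r : \F^{r \times t} \to \R$ by
\[
 \Delta_r(Y) = \E_H\, \delta(YB_H) - \delta(Y).
\]
Then $\|\Delta_r\|_{(q)} \le 9/Q$.
\end{lemma}

\begin{proof}
The exponents $q$ and $q'$ give the same $t$ and the same norm, so we may assume $q>2$.

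We first treat square matrices. Clearly $\Delta_t(0)=0$. A nonzero $Z \in \F^{t \times t}$ satisfies $ZB_H=0$ exactly when $Z$ has rank one and kernel $H$. Thus $\Delta_t$ equals $1/s$ on the $s(Q^t-1)$ matrices of rank one and vanishes elsewhere. Lemma~\ref{lem:norm}(i) yields
\begin{equation}\label{eq:square}
 \|\Delta_t\|_{(q)} \le s^{1/q-1} Q^{t/q} \le Q^{-(t-1)(1-1/q)+t/q} = Q^{1-1/q-t(1-2/q)} \le \frac1Q,
\end{equation}
because $t(1-2/q) \ge 2$. This is the only place where $q \neq 2$ is used.

We pass from $r$ rows to $t$ rows by multiplying with a random matrix $U \in \F^{t \times r}$. For $j \in \{t-1,t\}$ define
\[
 \kappa_j : \F^{r \times j} \to \R, \qquad \kappa_j(W) = \E_U\, \delta(UW).
\]
We claim that
\begin{equation}\label{eq:kappa}
 \|\kappa_j - \delta\|_{(q)} \le \frac4Q.
\end{equation}
Let $j=t$ and fix a nontrivial additive character $\chi$ of $\F$. A nonzero $\F$-linear functional takes all values equally often. Therefore $\delta(Z) = \E_S\, \chi(\tr(SZ))$ for $Z \in \F^{t \times t}$, where $S$ ranges over $\F^{t \times t}$. It follows that
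\[
 \kappa_t = \E_S\, \varphi_S, \qquad \varphi_S(W) = \E_U\, \chi(\tr(SUW)).
\]
If $S$ is invertible, then $SU$ is uniformly distributed on $\F^{t \times r}$, and for the same reason as before $\varphi_S=\delta$. For arbitrary $S$, the function $\varphi_S$ is an average of characters, so $\|\varphi_S-\delta\|_{(q)} \le 2$ by Lemma~\ref{lem:norm}. The $i$th column of $S$ lies in the span of the preceding ones with probability at most $Q^{i-1-t}$. Hence $S$ is singular with probability at most $\sum_{i=1}^t Q^{i-1-t} \le 2/Q$. This proves~\eqref{eq:kappa} for $j=t$. The case $j=t-1$ follows from Lemma~\ref{lem:norm}(iii), applied to the map that appends a zero column.

It remains to combine these estimates. For $Y \in \F^{r \times t}$ we have
\[
 \E_U\, \Delta_t(UY) = \E_H\, \kappa_{t-1}(YB_H) - \kappa_t(Y),
\]
and consequently
\[
 \Delta_r(Y) = \E_U\, \Delta_t(UY) - \E_H\, (\kappa_{t-1}-\delta)(YB_H) + (\kappa_t-\delta)(Y).
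\]
The maps $Y \mapsto UY$ and $Y \mapsto YB_H$ are linear. By Lemma~\ref{lem:norm}(ii) and~(iii), together with~\eqref{eq:square} and~\eqref{eq:kappa}, the three terms have norms at most $1/Q$, $4/Q$ and $4/Q$.
\end{proof}

Passing from $Y$ to $YB_H$ removes a fraction $1/t$ of the entries. After $T$ repetitions, a word of length about $e^{T/t}$ has been reduced to bounded length.

\begin{lemma}\label{lem:iterate}
Let $T \ge 1$ be an integer and $L = \lceil e^{T/t} \rceil$. There exist $L' \le t^2$, $M \le Q^{tT}$ and linear maps $h_1,\dots,h_M : \F^L \to \F^{L'}$ such that
\[
 K(y) = \frac1M \sum_{i=1}^M \delta(h_i(y)) \qquad \text{satisfies} \qquad \|\delta-K\|_{(q)} \le \frac{9T}{Q}.
\]
\end{lemma}

\begin{proof}
Set $L_0=L$ and, recursively, $r_j = \lceil L_j/t \rceil$ and $L_{j+1} = (t-1)r_j$. From $r_j \le (L_j+t-1)/t$ we get
\[
 L_{j+1}-(t-1)^2 \le \Big(1-\frac1t\Big)\big(L_j-(t-1)^2\big).
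\]
Hence $L_T-(t-1)^2 \le e^{-T/t}(L-1) \le 1$, so that $L' := L_T \le t^2$.

Fix injective linear maps $\iota_j : \F^{L_j} \to \F^{r_j \times t}$, and identify $\F^{r_j \times (t-1)}$ with $\F^{L_{j+1}}$. Let $H_0,\dots,H_{T-1}$ be independent random hyperplanes of $\F^t$. Define random linear maps $h^{(j)} : \F^L \to \F^{L_j}$ by
\[
 h^{(0)}(y) = y, \qquad h^{(j+1)}(y) = \iota_j\big(h^{(j)}(y)\big) B_{H_j},
\]
and put $K_j(y) = \E\, \delta(h^{(j)}(y))$. Then $K_0=\delta$. Averaging first over $H_j$ and using $\delta \circ \iota_j = \delta$, we obtain
\[
 K_{j+1}-K_j = \E \big( \Delta_{r_j} \circ \iota_j \circ h^{(j)} \big).
\]
Lemmas~\ref{lem:norm} and~\ref{lem:step} give $\|K_{j+1}-K_j\|_{(q)} \le 9/Q$. The assertion follows with $K=K_T$, where $h_1,\dots,h_M$ are the $M=s^T$ realizations of $h^{(T)}$, listed with multiplicity.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We now turn Lemma~\ref{lem:iterate} into a configuration of vectors.

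\begin{theorem}\label{thm:vectors}
Let $1 \le q \le \infty$, $q \neq 2$. Let $T \ge 1$ be an integer, let $Q \ge 2$ be a power of two, and set $L = \lceil e^{T/t} \rceil$. Then there exist a set $\Omega$ with $Q^L$ elements, an integer $n$, a function $f : \Omega \to \ell_q^n$, and a subspace $\mathcal U \subseteq \ell_q^n$ of dimension at most $Q^{t(T+t)}$ such that, for every $x \in \Omega$,
\begin{equation}\label{eq:two}
 \dist(f(x),\mathcal U) \le \frac{10T}{Q} \qquad \text{and} \qquad \dist\big(f(x),\Span\{f(y) \colon y \neq x\}\big) \ge \frac12.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega=\F^L$, and take $L'$, $h_1,\dots,h_M$ and $K$ from Lemma~\ref{lem:iterate}. There are real vectors $a_x,b_y$ with
\begin{equation}\label{eq:ab}
 \delta(x-y)-K(x-y) = \langle a_x,b_y \rangle, \qquad \|a_x\|_{q'} \le 1, \qquad \|b_y\|_q \le \frac{10T}{Q}.
\end{equation}
Let $J = \{1,\dots,M\} \times \F^{L'}$, so that $|J| \le Q^{t(T+t)}$. Define $w_y \in \R^J$ by $w_y(i,z) = \delta(h_i(y)-z)$. This vector has exactly $M$ entries equal to one, and its other entries are zero. Therefore $u_y = M^{-1/q}w_y$ and $v_x = M^{-1/q'}w_x$ satisfy
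\begin{equation}\label{eq:uv}
 K(x-y) = \langle v_x,u_y \rangle, \qquad \|v_x\|_{q'} = \|u_y\|_q = 1.
\end{equation}
Form the concatenations
\[
 f(y) = (u_y,b_y), \qquad \phi_x = (v_x,a_x),
\]
and let $\mathcal U = \R^J \times \{0\}$. The first inequality in~\eqref{eq:two} is the bound on $\|b_x\|_q$. Adding~\eqref{eq:ab} and~\eqref{eq:uv} gives $\langle \phi_x,f(y) \rangle = \delta(x-y)$, while $\|\phi_x\|_{q'} \le 2$. For any $z$ in the span of $\{f(y) \colon y \neq x\}$ we thus have
\[
 1 = \langle \phi_x,f(x)-z \rangle \le 2\|f(x)-z\|_q. \qedhere
\]
\end{proof}

To obtain~\eqref{eq:dimension}, take $T = \lceil t\log\log N \rceil$ and a power of two $Q$ with $10T/\varepsilon \le Q < 20T/\varepsilon$. Then $Q^L \ge N$, and we keep $N$ of the vectors. The logarithm of the dimension is at most $t(T+t)\log(20T/\varepsilon)$, which has the required order. A different choice of parameters gives the main result.

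\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\lambda \ge \log k > 40$. Choose a power of two $Q$ with $\lambda^3 \le Q < 2\lambda^3$, and let
\[
 T = \Big\lfloor \frac{\log k}{8t\log\lambda} \Big\rfloor, \qquad L = \lceil e^{T/t} \rceil, \qquad N=Q^L, \qquad \varepsilon = \frac{10T}{Q}.
\]
The assumption $\lambda \le k^c$ gives $T \ge 2t$. In particular, $T \ge \log k/(16t\log\lambda)$. Moreover, $T \le \log k \le \lambda$ and $Q \le \lambda^4$. It follows that
\begin{equation}\label{eq:parameters}
 Q^{t(T+t)} \le \lambda^{8tT} \le k, \qquad \varepsilon \le \frac{10}{\lambda^2} < \frac{1}{4\lambda}, \qquad L \ge k^{c/\log\lambda}, \qquad N \ge \lambda^{L+2}.
\end{equation}
Let $f$ be the function from Theorem~\ref{thm:vectors}. Since $\Omega$ has measure one, $d_k^{(p)}(f) \le \varepsilon$ for every $p$. If $m \le \lambda^{k^{c/\log\lambda}}$, then $m \le \lambda^L \le N/2$. Any $m$ samples therefore omit at least half of $\Omega$, and by~\eqref{eq:two} the error at each omitted point is at least $1/2$. Hence
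\[
 \bar d_m^{(p)}(f) \ge \bar d_m^{(1)}(f) \ge \frac14 > \lambda\varepsilon \ge \lambda \cdot d_k^{(p)}(f). \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:uap} and other Banach spaces}\label{sec:further}

Theorem~\ref{thm:uap} follows from the same factorization by trace duality.

\begin{proof}[Proof of Theorem~\ref{thm:uap}]
We keep the parameters in~\eqref{eq:parameters} and the notation from the proof of Theorem~\ref{thm:vectors}. Consider the symmetric $N \times N$ matrix $P = [K(x-y)]_{x,y \in \Omega}$. Its range $E \subseteq \ell_q(\Omega)$ is translation invariant and has dimension at most $k$, by~\eqref{eq:uv}. Since $K(0)=1$, we have $\tr P=N$.

Identify $\ell_q(\Omega)$ isometrically with the step functions on $N$ equal subintervals of $[0,1]$. Suppose an operator on $L^q[0,1]$ of norm at most $\lambda$ and rank at most $m$ fixes $E$ pointwise. Restrict it to the step functions and compose it with the conditional expectation onto them. This gives an operator $R$ on $\ell_q(\Omega)$ with
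\[
 RP=P, \qquad \|R\| \le \lambda, \qquad \rank R \le m.
\]
Let $a^i,b^i \in \R^\Omega$ collect the $i$th coordinates of the vectors $a_x$ and $b_y$ in~\eqref{eq:ab}. By symmetry, $I-P = \sum_i b^i (a^i)^{\mathsf T}$. H\"older's inequality yields
\[
 |\tr(R(I-P))| = \Big| \sum_i \langle a^i,Rb^i \rangle \Big| \le \lambda \Big( \sum_i \|a^i\|_{q'}^{q'} \Big)^{1/q'} \Big( \sum_i \|b^i\|_q^q \Big)^{1/q} \le \lambda\varepsilon N \le \frac N4.
\]
Thus $\tr R = \tr P + \tr(R(I-P)) \ge 3N/4$. On the other hand, $R$ has at most $m$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most $\lambda$. Therefore $m \ge 3N/(4\lambda) > \lambda^L$, and~\eqref{eq:parameters} gives the first assertion. The second follows from $u_q(k,\lambda_0) \ge u_q(k,\log k)$, which holds once $\log k \ge \lambda_0$.
\end{proof}

To transfer Theorem~\ref{thm:main} to other spaces, we use the Maurey--Pisier theorem~\cite{Maurey1976}. It states that if $X$ is an infinite-dimensional Banach space, and $q$ is either the supremum of its types or the infimum of its cotypes, then for every $n$ some subspace of $X$ is $2$-isomorphic to $\ell_q^n$.

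\begin{corollary}\label{cor:banach}
Let $X$ be an infinite-dimensional Banach space and $1 \le p \le \infty$. Suppose there are constants $A,C$ and integers $m_k \le \exp((\log k)^A)$ such that
\[
 \bar d_{m_k}^{(p)}(f) \le C\, d_k^{(p)}(f)
\]
for all large $k$ and all $X$-valued functions $f$ on finite probability spaces. Then $X$ has type $2-\eta$ and cotype $2+\eta$ for every $0<\eta<1$.
\end{corollary}

\begin{proof}
Otherwise there is $q \neq 2$ such that $X$ contains $2$-isomorphic copies of all $\ell_q^n$. Transfer the function from Theorem~\ref{thm:main}, with $\lambda=\log k$, to such a copy. The span of any samples stays inside the copy, and enlarging the ambient space cannot increase the width. For large $k$, the number $m_k$ is below~\eqref{eq:count}. We obtain $\bar d_{m_k}^{(p)}(f) > \frac12(\log k)\, d_k^{(p)}(f)$, which contradicts the assumption.
\end{proof}

Finally, we include the covering argument behind the exponential upper bound.

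\begin{proposition}\label{prop:upper}
Let $X$ be a Banach space, $1 \le p \le \infty$ and $f \in L^p(\Omega;X)$. Then $\bar d_m^{(p)}(f) \le 3\, d_k^{(p)}(f)$ for $m=5^k$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and a subspace $\mathcal U$ of dimension at most $k$. Points with $f(y)=0$ cause no error and can be ignored. For the others let $\rho(y) = \dist(f(y),\mathcal U)+\eta\|f(y)\|$ and write
\[
 f(y)/\rho(y) = u_y+r_y, \qquad u_y \in \mathcal U, \quad \|r_y\| \le 1.
\]
The vectors $u_y$ form a bounded set. Its closed absolutely convex hull $B$ is the unit ball of a norm on its span. Choose a maximal family $u_{y_1},\dots,u_{y_l}$ with mutual distances greater than $1/2$ in this norm. Comparing volumes gives $l \le 5^k$. If $B_0$ is the absolutely convex hull of the family, then $B \subseteq B_0+\frac12B$. Passing to support functions shows $B \subseteq 2B_0$. Thus every $u_y$ equals $\sum_i \alpha_i u_{y_i}$ for some coefficients with $\sum_i|\alpha_i| \le 2$, and
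\[
 \Big\| \frac{f(y)}{\rho(y)} - \sum_i \alpha_i \frac{f(y_i)}{\rho(y_i)} \Big\| = \Big\| r_y-\sum_i \alpha_i r_{y_i} \Big\| \le 3.
\]
Hence $f(y)$ is within $3\rho(y)$ of $\Span\{f(y_1),\dots,f(y_l)\}$. Take $L^p$ norms, let $\eta \to 0$, and take the infimum over $\mathcal U$.
\end{proof}

If $X$ is a Hilbert space, one can instead apply~\cite[Theorem~2.1]{Neumayer2026b} with $m=2k$ to the bounded set $\{f(y)/\rho(y)\}$, whose Kolmogorov $k$-width is at most one. This gives $2k$ samples with error at most $2\rho(y)$ at every $y$, and hence~\eqref{eq:hilbert}.

\end{document}
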